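# Limits of Transfer Learning with Adaptive Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive regularizers use related tasks to decide how strongly each of the $m$ features of a linear classifier is penalized. We determine how much such knowledge can be worth. Suppose that a learner who knows the task distribution, the input distribution and the magnitude of every target weight reaches error $\varepsilon$ from $n$ labels. We show that one fixed learner, who knows none of these, reaches error $O(\varepsilon+\eta+D\ln(em/D)/N)$ from $N$ labels. Here $\eta$ is the error of the target weight vector, $D=\min(m,n+h+1)$, and $h$ measures how predictable the signs of the weights are. The bound holds for every task distribution, needs no margin or boundedness condition, and has the optimal rate. Thus, at a fixed accuracy and with unpredictable signs, transfer saves at most a logarithmic factor in sample size. For this case we also show that plain feature selection matches the best possible learner up to any additive error.

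**Keywords:** transfer learning, regularization, sparsity, sample complexity.

## 1 Introduction

When a linear classifier has many more features than training examples, much depends on its regularizer. Rückert and Kloft [17] proposed to obtain the regularizer from related source tasks. They average a power of $|w_j|$ over the source solutions and use the result as the weight of feature $j$ in an $\ell_2$ penalty. They analyze this method in a hierarchical model in the style of Baxter [2], and they close by asking whether better bounds or better parametrizations exist. A more basic question lies behind this. Such regularizers transfer the sizes of the weights and discard their signs. How many target examples can that information replace?

In this paper we answer the question for all parametrizations at once. We give a learner everything that a feature weighting could encode, allow it any algorithm, and compare it with a learner that has no source tasks.

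Earlier comparisons cover narrower settings. In Gaussian regression, one loses a factor of order $\ln m$ against ideal diagonal shrinkage if the design is orthogonal [5], and against ideal subset selection for general designs [7]. In classification, choosing $m$ feature weights from the data adds about $m$ to the complexity term of a margin bound [19], or multiplies that term by $\ln m$ [3]. These results compare upper bounds, so they leave open that a well-chosen regularizer does far better than its bound. Impossibility theorems for multitask learning [8,9] and for rotation-invariant learners [14] construct particular hard instances. Our bound compares actual errors on each task distribution. It can be read as a distribution-free form of the "bet on sparsity" [10], the informal principle that no method does well on dense problems.

The contributions are the following:

- We bound the value of transfer for an arbitrary task distribution in terms of one quantity, the information available about the signs of the weights (Theorem 1).
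- We prove the structural fact behind this bound. If a distribution of sign vectors has almost full entropy, most of its confident predictions are reproduced by a sparse linear classifier (Theorem 2).
- For symmetric signs, we show that a fixed set of $n\cdot\mathrm{poly}(1/\delta)$ features comes within $\delta$ of every learner that sees $n$ labels (Theorem 4).
- We give a matching lower bound, in which the logarithmic gain is attained by the method of [17] (Theorem 5).

## 2 Transfer of Feature Relevance

A *task* is a pair $(P,w)$. Here $P$ is a distribution on $\mathbb R^m\times\{\pm1\}$ with input marginal $P_X$, and $w\in\mathbb R^m$ is a reference vector, for instance the best linear classifier for $P$. Source and target tasks are drawn independently from an arbitrary distribution $\mathcal T$. We put
$$\eta:=\mathbb E\,P(y\langle w,x\rangle\le0).$$

Write $w=a\circ\sigma$, where $a_j=|w_j|$, $\sigma\in\{\pm1\}^m$, and $\circ$ is the elementwise product. If $w_j=0$, then $\sigma_j$ is an independent fair sign. Let $\mathsf U$ be the uniform distribution on $\{\pm1\}^m$, and let $\mathrm{KL}(\nu)$ be the relative entropy of $\nu$ with respect to $\mathsf U$. The *sign information* of $\mathcal T$ is
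$$h:=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\sigma\mid P_X,a)\big).$$
It vanishes exactly when, given $P_X$, the law of $w$ is invariant under changes of single signs. This includes every prior proportional to $e^{-R(|w_1|,\dots,|w_m|)}$, for any regularizer $R$, and all mixtures of such priors.

**Informed learners.** An *informed learner with $n$ labels* is told $\mathcal T$ and the target's $P_X$ and $a$. It may inspect any number of source tasks. It then receives $n$ target labels, at inputs that are drawn from $P_X$ or chosen adaptively, and outputs an arbitrary classifier $f$. Its error is $\varepsilon:=\mathbb E\,P(f(x)\ne y)$. Every transfer method with $n$ target examples is a special case.

Let $V$ be everything the learner has seen, including its random bits, and let $\nu_V$ be the law of $\sigma$ given $V$. Once $P_X$ and $a$ are known, only the labels carry information about $\sigma$. The chain rule therefore gives
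$$\mathbb E\,\mathrm{KL}(\nu_V)\le h+n\ln2.\tag{1}$$

**Confident classifiers.** Fix $\kappa:=10^{-13}$. For $a\in\mathbb R_+^m$ and a distribution $\nu$ on $\{\pm1\}^m$, define
$$c_{a,\nu}(x):=\begin{cases}b&\text{if }b\in\{\pm1\}\text{ and }\nu\big(b\langle a\circ\sigma,x\rangle>0\big)\ge1-\kappa,\\ \star&\text{if there is no such }b.\end{cases}$$
The answer $\star$ always counts as a mistake. These are partial concepts in the sense of [1,12]. For one fixed $a$, PAC-Bayesian theory [13] controls their complexity by $\mathrm{KL}(\nu)$. The difficulty is that a learner without source tasks must allow for all $a\in\mathbb R_+^m$.

We put $\Delta(t):=t\ln(em/t)$ for $0<t\le m$ and $\Delta(t):=m$ for $t>m$. This function is concave and nondecreasing, and $\Delta(ct)\le c\Delta(t)$ for $c\ge1$. The letter $C$ denotes universal constants, which we do not optimize.

## 3 Theoretical Analysis

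We measure a learner by its probability $\mathrm{er}$ of misclassifying a fresh example from the target task. Our main result is the following.

**Theorem 1.** *For all $m$ and $N$ there is a learner $\mathcal A_N$ that uses only $N$ random target examples and has the following property. For every task distribution and every informed learner with $n$ labels and error $\varepsilon$,*
$$\mathbb E\,\mathrm{er}(\mathcal A_N)\le C\left(\varepsilon+\eta+\frac{\Delta(n+h+1)}{N}\right).$$

The proof has two parts. Section 3.1 shows that one can compete with all confident classifiers at once. Section 3.2 shows that one of them approximates the informed learner. We use the Donsker–Varadhan inequality
$$\mathbb E_\nu\varphi\le\mathrm{KL}(\nu)+\ln\mathbb E_{\mathsf U}e^{\varphi}.\tag{2}$$

### 3.1 Estimation Error

We begin with a small-ball estimate.

**Lemma 1.** *Suppose each of $z_1,\dots,z_k\in\mathbb R^m$ has distance at least $16$ from the span of the others. Then $S:=\{\sigma:|\langle\sigma,z_i\rangle|\le1\text{ for all }i\}$ satisfies $\mathsf U(S)\le e^{-k/32}$.*

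*Proof.* Assume $S\ne\emptyset$, and let $A$ have rows $z_i$. The diagonal entries of $(AA^\top)^{-1}$ are the inverse squares of the given distances [21], so its trace is at most $k/256$. The matrix $R:=A^\top(AA^\top+16I)^{-1}A$ thus satisfies $0\preceq R\preceq I$ and
$$\operatorname{tr}R\ge k-16\operatorname{tr}(AA^\top)^{-1}\ge15k/16.$$
Every $u$ in the convex hull of $S$ has $u^\top Ru\le\|Au\|^2/16\le k/16$. If $\rho(\sigma)$ is the Euclidean distance from $\sigma$ to this hull, then $\|R^{1/2}\sigma\|\le\rho(\sigma)+\sqrt k/4$. Taking $L_2(\mathsf U)$ norms gives
$$\mathbb E_{\mathsf U}\rho^2\ge(\sqrt{15}-1)^2k/16\ge k/2.$$
Talagrand's convex distance inequality [20] yields $\mathsf U(S)\,\mathbb E_{\mathsf U}e^{\rho^2/16}\le1$, and Jensen's inequality completes the proof. ∎

As a consequence, a distribution of high entropy can keep linear forms small only if most of them lie near one low-dimensional subspace. Put $\alpha:=1/600$.

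**Lemma 2.** *Let $D\ge1$ and $\mathrm{KL}(\nu)\le D$. Let $Q$ be a finitely supported distribution of vectors $z$ with $\nu(|\langle\sigma,z\rangle|>1)\le\alpha$. Then some subspace $W$ of dimension at most $2560D$ satisfies $Q(\mathrm{dist}(z,W)>16)\le1/20$.*

*Proof.* Draw $k:=\lceil2560D\rceil$ independent vectors $z_i$ from $Q$. Let $J$ be the set of indices $i$ for which $z_i$ has distance more than $16$ from the span of the others. Put
$$\varphi(\sigma):=\sum_{i\in J}\ln\Big(\tfrac1{70}+\mathbf 1\{|\langle\sigma,z_i\rangle|\le1\}\Big).$$
We expand the product $e^\varphi$ and apply Lemma 1 to each subset of $J$. This gives
$$\mathbb E_{\mathsf U}e^\varphi\le\big(\tfrac1{70}+e^{-1/32}\big)^{|J|}\le e^{-|J|/64}.$$
On the other hand, $\mathbb E_\nu\varphi\ge-\alpha|J|\ln70\ge-|J|/128$. So (2) implies $|J|\le128D$ for every draw. By exchangeability, $\Pr(k\in J)\le128D/k\le1/20$. Hence some realization of $\mathrm{span}(z_1,\dots,z_{k-1})$ has the required property. ∎

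To pass from a subspace to a set of features, we use a known identity for determinantal sampling [4].

**Lemma 3.** *For every matrix $Z$ and every $\lambda>0$ there is a random set $T$ of linearly independent columns such that the orthogonal projection $\Pi_T$ onto their span satisfies $\mathbb E(I-\Pi_T)=(I+ZZ^\top/\lambda)^{-1}$.*

*Proof.* Let $Y:=Z/\sqrt\lambda$. By the Cauchy–Binet formula, $\sum_T\det(Y_T^\top Y_T)=\det(I+YY^\top)$. Draw $T$ with probability proportional to its summand. Appending a column $v$ to $Y$ increases the left side by $\sum_T\det(Y_T^\top Y_T)\,v^\top(I-\Pi_T)v$. It increases the right side by $\det(I+YY^\top)\,v^\top(I+YY^\top)^{-1}v$. These increments agree for all $v$. ∎

We can now prove the structural result.

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Let $D\ge1$ and $\mathrm{KL}(\nu)\le D$. Let $Q$ be a finitely supported distribution of vectors $z$ with $\nu(\langle\sigma,z\rangle>0)\ge1-\kappa$. Then some $u\in\mathbb R^m$ with at most $C_0D$ nonzero entries satisfies $Q(\langle u,z\rangle>0)\ge3/4$.*

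*Proof.* Neither the hypothesis nor the conclusion changes if each $z$ is multiplied by its own positive factor. We divide $z$ by the $(1-\alpha)$-quantile of $|\langle\sigma,z\rangle|$ under $\nu$, which is positive. Then
$$\nu(|\langle\sigma,z\rangle|>1)\le\alpha\le\nu(|\langle\sigma,z\rangle|\ge1).$$
Take $W$ from Lemma 2, and call $z$ *near* if $\mathrm{dist}(z,W)\le16$.

We first create a margin. Draw $L:=10^{11}$ independent vectors $\sigma^l$ from $\nu$, and let $\theta$ be their average. Fix $z$. Except with probability $L\kappa=0.01$, all products $\langle\sigma^l,z\rangle$ are positive. By Chebyshev's inequality, at least $L\alpha/2$ of them have modulus at least one, except with probability $4/(L\alpha)<0.01$. Hence
$$\Pr\big(\langle\theta,z\rangle<\alpha/2\big)\le0.02.\tag{3}$$

Next we make $\theta$ sparse. Let $Z$ have one row $\sqrt{Q(z)}\,z^\top$ for each near $z$, and put
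$$\lambda:=10^{-9}/D,\qquad G:=Z^\top(ZZ^\top+\lambda I)^{-1}Z,\qquad d:=\operatorname{tr}G.$$
Then $0\preceq G\preceq I$. The matrix $Z$ is within Frobenius distance $16$ of a matrix of rank at most $\dim W$, so
$$d\le2560D+256/\lambda\le257/\lambda.$$
Draw $T$ as in Lemma 3, independently of $\theta$. Let $u$ be supported on $T$ with $Zu=\Pi_TZ\theta$. The lemma gives $\mathbb E|T|=d$ and
$$\mathbb E_T\|Z(u-\theta)\|^2=\lambda\,\theta^\top G\theta.$$

To bound the right side, suppose for a moment that the $\sigma^l$ are uniform. With a standard Gaussian vector $g$ and the inequality $\cosh s\le e^{s^2/2}$,
$$\mathbb E\,e^{L\theta^\top G\theta/4}=\mathbb E\,e^{\sqrt{L/2}\,\langle\theta,G^{1/2}g\rangle}\le\mathbb E\,e^{g^\top Gg/4}=\det(I-G/2)^{-1/2}\le e^{d/2}.$$
The actual law of $(\sigma^1,\dots,\sigma^L)$ has relative entropy at most $LD$. Applying (2) on the product space gives $\mathbb E\,\theta^\top G\theta\le4D+2d/L$. Therefore
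$$\mathbb E\|Z(u-\theta)\|^2\le4\lambda D+514/L<10^{-8}.\tag{4}$$

Finally, draw $z$ from $Q$ and consider four events:

- $z$ is not near, which has probability at most $0.05$;
- $\langle\theta,z\rangle<\alpha/2$, which has probability at most $0.02$ by (3);
- $z$ is near and $|\langle u-\theta,z\rangle|\ge\alpha/2$, which has probability at most $0.02$ by (4);
- $|T|>20d$, which has probability at most $0.05$.

Outside these events, $\langle u,z\rangle>0$ and $|T|\le20\cdot257\cdot10^9D$. Their total probability is below $1/4$, so some realization of $u$ has the claimed properties. ∎

The next theorem turns this into a learner, by the one-inclusion method of Haussler, Littlestone and Warmuth [11].

**Theorem 3.** *There is a learner $\mathcal A_N$ such that, for all $P$, $a$ and $\nu$,*
$$\mathrm{er}(\mathcal A_N)\le C\left(P\big(c_{a,\nu}(x)\ne y\big)+\frac{\Delta(\mathrm{KL}(\nu)+1)}{N}\right).$$

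*Proof.* Fix points $x_1,\dots,x_{N+1}$. Give each labeling $b\in\{\pm1\}^{N+1}$ the cost
$$\chi(b):=\min_{a,\nu}\Big(\lceil\Delta(\mathrm{KL}(\nu)+1)\rceil+\#\{i:c_{a,\nu}(x_i)\ne b_i\}\Big).\tag{5}$$
This is a positive integer, and it changes by at most one when a label is flipped.

We claim that $\{b:\chi(b)\le t\}$ has VC dimension at most $C_1t$, for a universal integer $C_1$. Suppose it shatters $d\ge10t$ indices. Each pattern $b$ on these indices agrees in at least $0.9d$ places with some $c_{a,\nu}$ that has $\Delta(\mathrm{KL}(\nu)+1)\le t$. Apply Theorem 2 to the uniform distribution on the vectors $b_i\,a\circ x_i$ at these places. The resulting classifier $a\circ u$ agrees with $b$ in at least $2d/3$ places. If $s$ is the largest support size that occurs, then $\Delta(s)\le C_0t$.

If $d<s$, then $d\le\Delta(s)$ and the claim holds. Otherwise, Sauer's lemma shows that $s$-sparse classifiers produce at most $(em/s)^s(ed/s)^s$ patterns. By Hoeffding's inequality, each is within Hamming distance $d/3$ of at most a fraction $e^{-d/18}$ of all patterns. Thus
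$$d/18\le\Delta(s)+s\ln(ed/s)\le\Delta(s)+d/36+s\ln36.$$
This gives $d\le170\Delta(s)$ and proves the claim.

A subset of the cube with VC dimension $d$ spans at most $d$ edges per vertex [11]. For any set $S$ of labelings and $i\ge0$, put $S_i:=\{b\in S:2^i\le\chi(b)<2^{i+2}\}$. Every edge within $S$ lies within some $S_i$. The number of such edges is therefore at most
$$\sum_iC_12^{i+2}|S_i|\le8C_1\sum_{b\in S}\chi(b).$$
By Hall's theorem, we can assign each edge of the cube to one of its endpoints so that every $b$ receives at most $8C_1\chi(b)$ edges.

The learner puts its $N$ training inputs and the test input in random order and computes such an assignment from these points alone. The known labels determine an edge. The learner predicts with the endpoint to which this edge is not assigned, so it errs exactly when the edge is assigned to the true labeling $b$. The position of the test point is uniform and independent of the reordered labeled sample. Hence $\mathrm{er}(\mathcal A_N)\le8C_1\mathbb E\chi(b)/(N+1)$. Inserting any fixed $(a,\nu)$ into (5) completes the proof. ∎

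### 3.2 Approximation Error

It remains to compare the informed learner with the confident classifier of its own posterior.

*Proof of Theorem 1.* For a fresh target example, $f(x)\langle w,x\rangle\le0$ holds with probability at most $\varepsilon+\eta$. Since $V$ contains $P_X$, the input $x$ is independent of $\sigma$ given $V$. So the conditional probability of this event given $(V,x)$ is
$$\nu_V\big(f(x)\langle a\circ\sigma,x\rangle\le0\big).$$
By Markov's inequality, this exceeds $\kappa$ with probability at most $(\varepsilon+\eta)/\kappa$. Whenever it does not, $c_{a,\nu_V}(x)=f(x)$. Therefore
$$\mathbb E\,P\big(c_{a,\nu_V}(x)\ne y\big)\le\varepsilon+(\varepsilon+\eta)/\kappa.$$
Apply Theorem 3 with $\nu=\nu_V$ and average over the task and $V$. By (1) and concavity, $\mathbb E\,\Delta(\mathrm{KL}(\nu_V)+1)\le\Delta(n+h+1)$. ∎

### 3.3 Approximation Error with Symmetric Signs

Theorem 1 multiplies $\varepsilon$ by a large constant, so it says nothing about moderately accurate learners. Under symmetry this constant can be replaced by one.

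In the *symmetric model*, $P_X$ and $a$ are arbitrary, $\sigma$ is uniform, and $y=\operatorname{sgn}(\langle w,x\rangle+\zeta)$. The pair $(x,\zeta)$ is independent of $\sigma$, and $\zeta$ is symmetric given $x$. Ties in labels and predictions are broken by fair coins. This covers noiseless, logistic and probit labels.

**Theorem 4.** *Consider the symmetric model, and let $n\ge1$ and $0<\delta<1$. There is a set $T$ of at most $Cn\delta^{-19}$ features, not depending on $\sigma$, and there are weight vectors $u_\sigma$ supported on $T$, such that*
$$\mathbb E\,\mathrm{er}(u_\sigma)\le\varepsilon+\delta$$
*for every informed learner with $n$ labels and error $\varepsilon$.*

The proof is given in the Appendix. It selects $T$ from truncated second moments of the products $w_jx_j$.

### 3.4 Discussion

We can now express both results as sample sizes.

**Corollary 1.** *Suppose an informed learner has error at most $\varepsilon$ with $n$ labels, where $1\le n\le m$.*

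*(a) If $h\le n$ and $\eta\le\varepsilon$, then $O(n\ln(em/n)/\varepsilon)$ examples suffice for error $O(\varepsilon)$ without source tasks.*

*(b) In the symmetric model, $O(n\delta^{-21}\ln(em/n))$ examples suffice for error $\varepsilon+2\delta$ without source tasks. If $T$ is known, $O(n\delta^{-21})$ suffice.*

*Proof.* Part (a) follows from Theorem 1. For (b), minimize the empirical error over linear classifiers with $s=\min(m,\lceil Cn\delta^{-19}\rceil)$ features, or over those supported on $T$. These classes have VC dimension $O(\Delta(s))$ and at most $s$, respectively. The standard VC bound and Theorem 4 give the claim. ∎

Thus, in the symmetric model, everything that source tasks and unlabeled data can contribute is captured by a short list of features, up to factors that depend only on $\delta$.

## 4 Algorithmic Details

Algorithm 1 summarizes the learner of Theorem 1. It needs none of $n$, $h$, $\varepsilon$ and $\eta$. It works on a graph of exponential size, so it establishes a statistical bound only.

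**Algorithm 1.** *Prediction without source tasks*

1. **Input** $N$ labeled target examples and a test input.
2. Put the $N+1$ inputs in random order.
3. Determine the cost (5) of every labeling.
4. Assign the edges of the cube to endpoints, with at most $8C_1\chi(b)$ edges for each $b$.
5. Find the edge determined by the known labels.
6. **Output** the test label of the endpoint to which this edge is not assigned.

## 5 Lower Bounds

The last term of Theorem 1 has the right dependence on $n$, $h$, $m$ and $N$.

**Theorem 5.** *Let $1\le k\le m/2$, $0\le n\le k$ and $l:=\lfloor\log_2(m/k)\rfloor$. For every learner that uses only $N$ random target examples, there is a task distribution with $\eta=0$ and $h=(k-n)\ln2$ such that:*

*(a) this learner has error at least $\frac18\min(1,kl/N)$;*

*(b) an informed learner with $n$ chosen labels has error zero;*

*(c) the hard-margin SVM with feature weights $|w^1|$, taken from one source task, has error at most $e^{-n'/k}$ after $n'$ random examples.*

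*Proof.* We use $k$ blocks of $2^l$ features, indexed by pairs $(i,\beta)$ with $\beta\in\{\pm1\}^l$. Block $i$ carries $l+1$ inputs, which vanish outside it. Its *anchor* equals one on the whole block. Its $t$-th *probe* has entry $\beta_t$ at feature $(i,\beta)$. We spread mass $\rho:=\frac12\min(1,kl/N)$ uniformly over the probes and the remaining mass uniformly over the anchors.

Fix $\beta^1,\dots,\beta^k$. Let $w$ equal $\sigma_i$ at $(i,\beta^i)$ and zero elsewhere, and let $y=\operatorname{sgn}\langle w,x\rangle$. The first $n$ signs are fair and independent, and the others are $+1$. This defines $\mathcal T$ with the stated $h$.

Querying the first $n$ anchors proves (b). After reweighting by $|w^1|$, each input of block $i$ is plus or minus the same coordinate vector. So the SVM errs only on unseen blocks, which proves (c).

For (a), choose the $\beta^i$ uniformly at random. The probe labels $\sigma_i\beta^i_t$ are then fair, mutually independent, and independent of the anchor labels. Each probe is unseen with probability at least $1-N\rho/(kl)\ge1/2$. The average error is thus at least $\rho/4$, and some choice of the $\beta^i$ attains this bound. ∎

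For $n=k$ the signs are symmetric. The weighted SVM then reaches error $0.05$ from $3k$ examples, while error below $1/8$ requires more than $kl$ examples without transfer.

When $h$ is large, the same SVM can gain much more, although it is never given a sign. Let $m$ be even, and let $w\in\{0,1\}^m$ contain exactly one nonzero entry in each pair $\{2i-1,2i\}$. Put mass $1/2$ on the input $(1,\dots,1)/m$, and spread the rest over the inputs $e_{2i-1}-e_{2i}$. Once the first input has appeared, the SVM with feature weights $|w|$ returns $2w$. Its error after $n$ examples is thus at most $2^{-n}$. Without transfer, the argument for (a) gives error at least $1/8$ for $N\le m/2$. So the term $h$ is needed even for weighted $\ell_2$ regularizers.

## 6 Discussion and Conclusion

We have determined the worst-case value of transferring feature relevance in linear classification. If the signs of the weights are unpredictable, no regularizer and no other method saves more than a logarithmic factor at a fixed accuracy. The moment-based regularizer already attains this factor on suitable tasks.

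Larger gains require signs that can be predicted from the task distribution, the inputs or the magnitudes. This may be common in applications, for example when correlated words indicate the same topic. In particular, the symmetry $w\mapsto-w$ that comes from exchanging the class names, which motivates the use of absolute values in [17], does not imply that $h$ is small.

Our constants are far too large for numerical use, and our learners are not computationally efficient. It remains open whether the leading constant in Theorem 1 can be brought close to one for all task distributions, and what the best exponent in Theorem 4 is.

## A Proof of Theorem 4

We write the score as a low-dimensional head plus a remainder, and show that the remainder acts on every learner like fresh symmetric noise. The separation of large and small coordinates is familiar from the study of threshold functions [18]. Here the weights are random and the input is held fixed.

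We use two published facts about uniform signs. The Kolmogorov–Rogozin inequality [6] gives
$$\sup_c\Pr\big(|\langle\sigma,v\rangle-c|\le\delta\big)\le C\delta\Big(\sum_j\min(v_j^2,\delta^2)\Big)^{-1/2}.\tag{6}$$
Peres' theorem [15] states that resampling each sign with probability $\gamma$ changes any linear threshold function with probability at most $C\sqrt\gamma$.

We set $\operatorname{sgn}0=0$, so that a classifier's correlation with the label is one minus twice its error. It suffices to prove an excess error of $C\delta$ when $1/\delta$ is an integer. Put
$$K:=\delta^{-8},\qquad k:=n\delta^{-6},\qquad k_1:=k\delta^{-4},\qquad k_2:=k\delta^{-5}.$$

**Decomposing the inputs.** Let $v:=a\circ x$, and call $x$ *dense* if $v$ has more than $K$ nonzero entries. We multiply $(v,\zeta)$ by a positive factor depending on $x$, which changes no label and no linear prediction. For dense $x$ we arrange that $\sum_j\min(v_j^2,1/K)=1$. For other $x$ we arrange that all nonzero $|v_j|$ exceed $K^{-1/2}$. Define
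$$\mu_j:=\mathbb E\min(v_j^2,1/K),\qquad T_0:=\{j:\mu_j>1/(Kk_2)\},\qquad B:=\{j\notin T_0:|v_j|>K^{-1/2}\}.$$
Then $|T_0|\le Kk_2$, $|B|\le K$ and $\Pr(j\in B)\le1/k_2$.

Write $v=v_{T_0}+v_B+r$. We have $\|r\|\le1$ and $\|r\|_\infty\le K^{-1/2}$, and $r=0$ unless $x$ is dense. The matrix $\Gamma:=\mathbb E\,rr^\top$ satisfies $\operatorname{tr}\Gamma\le1$ and $\Gamma_{jj}\le1/(Kk_2)$.

Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $1/k$. Since $\Pi\preceq k\Gamma$, we have $\operatorname{tr}\Pi\le k$. For the same reason, every unit vector $e$ in the range of $\Pi$ vanishes on $T_0$ and satisfies
$$\|e\|_\infty^2\le\delta^5/K,\qquad\|e_B\|^2\le\delta^5.\tag{7}$$
Put $p:=\Pi r$ and $t:=r-p$, so that $\mathbb E\,tt^\top\preceq I/k$. The *head* is $H:=\langle\sigma,v_{T_0}+p\rangle$.

Fix a smooth, odd, nondecreasing function $\phi_0$ that equals $\operatorname{sgn}$ outside $[-1,1]$. Let $\phi:=\phi_0(\cdot/\delta)$ for dense $x$, and $\phi:=\operatorname{sgn}$ otherwise. With fresh uniform signs $\tilde\sigma$ and a fresh standard Gaussian $g$, define
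$$\Phi_x(s):=\mathbb E\big[\phi(s+\zeta+\langle\tilde\sigma,v_B\rangle+\|t\|g)\mid x\big].$$
This function is odd and nondecreasing. For dense $x$ it is $(C/\delta)$-Lipschitz.

**Proposition 1.** *We have $|\mathbb E\,\psi y-\mathbb E\,\psi\,\Phi_x(H)|\le C\delta$ for every $\psi\in[-1,1]$ of either of the following forms.*

*(a) $\psi=\psi(M,x)$, where $(M,\sigma)$ is independent of $(x,\zeta)$ and $J:=\sum_jI(\sigma_j;M\mid\sigma_{-j})\le n/\delta^2$.*

*(b) $\psi=\psi(x,\sigma_{T_0},\langle\sigma,e\rangle)$, where $e=e(x)$ is zero or a unit vector in the range of $\Pi$, and the first two derivatives in the last argument are bounded by $C/\delta$ and $C/\delta^2$.*

*Proof.* By (6), replacing $y$ with $\phi(\langle\sigma,v\rangle+\zeta)$ costs at most $C\delta$.

Next we replace $\sigma_B$ with $\tilde\sigma_B$ inside $\phi$. In case (a), the chain rule and independence of the signs give, for each fixed $x$,
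$$I(\sigma_B;M\mid\sigma_{B^c})\le\sum_{j\in B}I(\sigma_j;M\mid\sigma_{-j}).$$
By Pinsker's inequality, the average cost is at most $C\sqrt{J/k_2}\le C\delta$. In case (b), exchanging $\sigma_B$ and $\tilde\sigma_B$ moves the replacement into $\psi$. There it costs at most $C\|e_B\|/\delta\le C\delta$, by (7).

This finishes the argument for inputs that are not dense. For dense inputs we interpolate, over $0\le\theta\le\pi/2$, along
$$S_\theta:=H+\zeta+\langle\tilde\sigma,v_B\rangle+\cos\theta\,\langle\sigma,t\rangle+\sin\theta\,\|t\|g.$$
View $G:=\psi\,\phi'(S_\theta)$ as a smooth function of the $\sigma_j$ with $j\notin T_0$, holding all other variables fixed. Put $e:=0$ in case (a). Since $t$ is orthogonal to $p$ and $e$, Gaussian integration by parts gives
$$\frac{d}{d\theta}\mathbb E\,\psi\,\phi(S_\theta)=-\sin\theta\sum_{j\notin T_0}\mathbb E\,t_j(\sigma_jG-\partial_jG).\tag{8}$$

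Let $\omega_j:=|p_j|+|t_j|+|e_j|$. Then $\max_j\omega_j\le4K^{-1/2}$, $\sum_j\omega_j^2\le6$, and $|\partial_j^iG|\le C\omega_j^i\delta^{-i-1}$ for $i=0,1,2$. On the cube, write $G=G_j^++\sigma_jG_j^-$, where $G_j^\pm$ do not depend on $\sigma_j$. The mean value theorem gives
$$|G_j^+-G|\le C\omega_j\delta^{-2},\qquad|G_j^--\partial_jG|\le C\omega_j^2\delta^{-3}.$$
Put $\beta_j:=\mathbb E[\sigma_j\mid M,\sigma_{-j}]$ in case (a), and $\beta_j:=0$ in case (b). Then $\mathbb E\,t_j\sigma_jG=\mathbb E\,t_j(\beta_jG_j^++G_j^-)$. As $\beta$ is independent of $x$, the modulus of (8) is at most
$$C\Big(\delta^{-1}\,\mathbb E|\langle\beta,t\rangle|+\delta^{-2}\sum_j\mathbb E|\beta_j|\,\mathbb E\,\omega_j^2+\delta^{-3}K^{-1/2}\Big).$$

The last term equals $\delta$, which settles case (b). In case (a), Pinsker's inequality gives $\mathbb E\|\beta\|^2\le2J$. Hence $\mathbb E|\langle\beta,t\rangle|\le\sqrt{2J/k}\le2\delta^2$. Moreover, $\mathbb E\,\omega_j^2\le2\Gamma_{jj}$ and $\sum_j\Gamma_{jj}^2\le1/(Kk_2)$. By Cauchy–Schwarz, the middle sum is at most $2\sqrt{2J/(Kk_2)}\le C\delta^3$. Integrating over $\theta$ completes the proof. ∎

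**Bounding the informed learner.** Obtain $\sigma'$ from $\sigma$ by resampling each sign with probability $\gamma:=\delta^2$. Run the learner on the task with signs $\sigma'$. Let $M$ be everything it sees and let $f$ be its output. The test label $y$ is still generated from $\sigma$, so Peres' theorem gives $1-2\varepsilon\le\mathbb E\,f(x)y+C\delta$.

We verify condition (a) by the area argument familiar from erasure coding. Let $S$ contain each index independently with probability $\rho$, and put $F(\rho):=\mathbb E_S\,I(\sigma'_S;M)$. By independence of the signs,
$$F'(\rho)=\sum_j\mathbb E_S\,I(\sigma'_j;M,\sigma'_{S\setminus\{j\}}).$$
This is nondecreasing in $\rho$. Since $F\ge0$ and $F(1)\le n$, we get $F'(1-\gamma)\le n/\gamma$. Now let $S$ be the set of indices that were not resampled. It is independent of $\sigma$, so
$$J=\sum_jI(\sigma_j;M,\sigma_{-j})\le\sum_jI(\sigma_j;M,\sigma_{-j}\mid S)\le F'(1-\gamma)\le n/\delta^2.$$
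Proposition 1(a) therefore yields
$$1-2\varepsilon\le\mathbb E|\Phi_x(H)|+C\delta.\tag{9}$$

**Making the head sparse.** We use Maurey's sampling method [16]. Make $k_1$ independent draws, each of which returns index $j$ with probability $\Gamma_{jj}$ and nothing with probability $1-\operatorname{tr}\Gamma$. Let $\Lambda$ be diagonal, with $\Lambda_{jj}$ equal to the number of draws of $j$ divided by $k_1\Gamma_{jj}$, and zero if $\Gamma_{jj}=0$. Let $T$ consist of $T_0$ and the drawn indices, so that $|T|\le2n\delta^{-19}$. Define
$$u_\sigma:=a\circ(\sigma_{T_0}+\Lambda\Pi\sigma).$$

A drawn index lies in $B$ with probability at most $k_1/k_2=\delta$. Otherwise $u_\sigma$ predicts the sign of
$$\hat H:=\langle\sigma,v_{T_0}+\hat p\rangle,\qquad\hat p:=\Pi\Lambda r.$$
For inputs that are not dense, $\hat H=H$. In general, $\hat H$ is an unbiased estimate of $H$ over the draws, and
$$\mathbb E(\hat H-H)^2\le\frac1{k_1}\sum_{j:\Gamma_{jj}>0}\frac{\mathbb E(\Pi\sigma)_j^2\;\mathbb E\,r_j^2}{\Gamma_{jj}}\le\frac k{k_1}=\delta^4.$$

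Fix $\Lambda$. Put $\psi:=\phi_0(\hat H/(\delta\|\hat p\|))$ if $\hat p\ne0$, and $\psi:=\operatorname{sgn}\hat H$ otherwise. This is of form (b), with $e=\hat p/\|\hat p\|$ or $e=0$. By (6) and (7), $\mathbb E|\psi-\operatorname{sgn}\hat H|\le C\delta$. Proposition 1(b) thus gives
$$\mathbb E\,y\operatorname{sgn}\hat H\ge\mathbb E\,\Phi_x(H)\operatorname{sgn}\hat H-C\delta.$$
If $\operatorname{sgn}\hat H\ne\operatorname{sgn}H$, then $x$ is dense and $|H|\le|\hat H-H|$, so that $|\Phi_x(H)|\le C|\hat H-H|/\delta$. Averaging over $\Lambda$, we obtain
$$\mathbb E\,y\operatorname{sgn}\langle u_\sigma,x\rangle\ge\mathbb E|\Phi_x(H)|-C\delta.$$
Some fixed $\Lambda$ satisfies the same inequality. Together with (9), this proves Theorem 4. ∎
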